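# The Price of Simultaneous Adaptivity in Kernel Regression near Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for kernel regression that hold at all queries at once typically divide the sample size by a global complexity, such as the metric entropy $H$ of the space. We determine this price, in the worst case over metric spaces, for Hölder exponent $\alpha$, an Ahlfors $d$-regular design with $d\ne2$, and queries within one bandwidth of the support. The price is $\log n$ for $d<2$, and
$$\log n+\min\{H,n^{\alpha/(1+\alpha)}\}^{1-2/d}$$
for $d>2$. A kernel procedure attains it without knowing $\alpha$ or $d$. Examples in sup-normed spaces, with queries just off the support, show that no nonincreasing kernel and no choice of bandwidth does better. If only ball averages are assumed smooth, no estimator does better.

## 1 Introduction

A regression procedure is trained once and then queried at points that are not known in advance. These points may depend on the sample, and may lie slightly off the set that carries the data. It is therefore useful to have error bounds that reflect the local difficulty of each query and hold for all queries simultaneously.

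Kpotufe and Garg [1] proposed a guarantee of this kind for kernel regression on a metric space $\mathcal X$. They select a bandwidth at each $x$ in the manner of Lepski [2], and state an error of order $(H/n)^{\alpha/(2\alpha+d)}$. Here $\alpha$ and $d$ are the smoothness and dimension at $x$, while $H$ is the logarithm of a covering number of $\mathcal X$. The exponent is thus local, but the price $H$ is global, and it can be very large when low-dimensional data sit in a large space.

A linear price of this kind is common. Ferraty et al. [3] pay the entropy of the query set. Results for $k$-NN and other local averages pay a VC dimension or the ambient dimension, times $\log n$ [4, 5, 6]. The classical lower bound [7] accounts only for $\log n$.

In this work we find how far the price can be lowered when the design is $d$-regular and the queries lie within $n^{-1/(2\alpha+d)}$ of its support. Any one such query can be answered with error $O(n^{-\alpha/(2\alpha+d)})$. For all of them together, and $d>2$, the factor $H$ can be replaced by $\log n+H^{1-2/d}$. The loss stops growing at $H=n^{\alpha/(1+\alpha)}$, where the rate becomes
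$$n^{-\alpha/(d(1+\alpha))}.$$
For Lipschitz functions and $d=10$, this is $n^{-1/20}$ instead of $n^{-1/12}$.

Our main result is that this loss is necessary. It is incurred by an oracle that picks a nonincreasing kernel and a bandwidth at each query, knowing the regression function. It is incurred by every rule, linear or not, that treats points equidistant from the query symmetrically. Finally, it is incurred by every estimator if smoothness is required only of ball averages. This last condition, in the spirit of Chaudhuri and Dasgupta [8], is enough to control the bias of a kernel estimate.

The matching upper bound uses known tools: the selection rule of Goldenshluger and Lepski [9], and the multiscale partitions used for empirical measures in Wasserstein distance [10, 11]. That literature is also the origin of the threshold $d=2$. The main new ingredient is a family of queries that can move label mass between consecutive spheres. In the second lower bound, this makes two different samples agree exactly on every ball around one query.

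Section 2 gives the definitions and Section 3 the procedure. The results are stated and discussed in Section 4, and proved in Section 5.

## 2 Setup and Notation

### 2.1 Distribution and sample

The space $(\mathcal X,\rho)$ is separable, with diameter at most 1, and balls are closed. We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with $Y_i\in[0,1]$, and write $\mathbf X=(X_i)_{i\le n}$. The marginal of $X_i$ is $\mu$, with support $S$.

Let $\mathcal N(1/n)$ be the size of a smallest $1/n$-cover of $\mathcal X$. We are given $H\in[1,\infty]$ with $\ln\mathcal N(1/n)\le H$. The value $H=\infty$ is always allowed.

**Regression function**

The function $f(x)=\mathbb E[Y|x]\in[0,1]$ is defined on all of $\mathcal X$.

**Definition 1.** *The function $f$ is $(\lambda,\alpha)$-**Hölder** at $x$ on $B(x,r)$ if $|f(x')-f(x)|\le\lambda\rho(x,x')^\alpha$ for all $x'\in B(x,r)$. It is $(\lambda,\alpha)$-**Hölder in mean** there if, for all $t\le r$ with $\mu(B(x,t))>0$,*
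$$\Big|\frac1{\mu(B(x,t))}\int_{B(x,t)}f\,d\mu-f(x)\Big|\le\lambda t^\alpha .$$

The first condition is that of [1], and it implies the second. Any $\alpha>0$ is allowed. We omit $r$ when the condition holds at all radii.

**Notion of dimension**

**Definition 2.** *Let $C,d\ge1$. The measure $\mu$ is $(C,d)$-**regular** on $B(x,r)$ if $C^{-1}t^d\le\mu(B(z,t))\le Ct^d$ for all $z\in S\cap B(x,r)$ and $0<t\le r$. It is $(C,d)$-regular if this holds with $r=1$.*

The upper bound needs only the following conditions at one bandwidth.

**Definition 3.** *The measure $\mu$ is $C$-**doubling** at $(x,h)$ if $\mu(B(x,3h))\le C\mu(B(x,h/16))$. It has **dimension** $(C,d)$ at $(x,h)$ if, in addition, for every $u\in(0,1]$, any subset of $S\cap B(x,3h)$ with pairwise distances above $uh$ has at most $Cu^{-d}$ points.*

### 2.2 Kernel Regression

We use the kernel $K(u)=(1-u)_+$ and write
$$W_h(x)=\sum_iK(\rho(x,X_i)/h),\qquad f_{n,h}(x)=\frac1{W_h(x)}\sum_iK(\rho(x,X_i)/h)\,Y_i .$$

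The lower bounds concern two wider classes.

A **monotone average** at $x$ is any number $\sum_iw(\rho(x,X_i))Y_i$, where $w\ge0$ is nonincreasing and the weights sum to 1. This includes every nonincreasing kernel at every bandwidth. It also includes $k$-NN, with tied points sharing their weight.

An estimator is **radial** if its value at $x$ is unchanged when labels are permuted among sample points at equal distance from $x$. It may otherwise depend arbitrarily on the labels, and on $x,\mathbf X,\mathcal X,\mu$. Signed kernels and local medians at a given bandwidth are radial. So are the procedure of [1] and the one below.

## 3 Procedure for Bandwidth Selection at $x$

Fix $0<\delta<1$. Let $\mathcal H$ be the set of powers of 2 in $[1/n,2]$, and put $\ell=\ln(11n|\mathcal H|/\delta)$.

Let $X_a$ be the sample point nearest to $x$, with ties broken by index. Call $h\in\mathcal H$ *admissible* if $h\ge2\rho(x,X_a)$. Let $k_h$ be the number of sample points in $B(X_a,2h)$. Among these points, greedily select a maximal subset with pairwise distances above $2^{-l}h$, and let $M_{h,l}$ be its size. Define
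$$\Gamma_h=\min_{0\le L\le\log_2n}\Big\{\sum_{l=1}^L2^{-l}\sqrt{M_{h,l}}+2^{-L}\sqrt{H\wedge k_h}\Big\},$$
$$\sigma_h=\frac8{W_h(x)}\Big(\sqrt{k_h}\,\big(\Gamma_h+\sqrt\ell\big)+\frac{k_h}{nh}\Big).$$
With $h,h'$ ranging over admissible bandwidths, set
$$\Lambda(h)=\max_{h'\le h}\big(|f_{n,h}(x)-f_{n,h'}(x)|-\sigma_h-\sigma_{h'}\big)_+ .$$
The procedure returns $f_{n,\hat h}(x)$, where $\hat h$ is the smallest minimizer of $\Lambda(h)+\sigma_h$. Its only parameters are $H$ and $\delta$.

## 4 Discussion of Results

For $t\ge1$, let $\Psi_d(t)$ equal $1$ if $d<2$, $\ln^2(et)$ if $d=2$, and $t^{1-2/d}$ if $d>2$. Put
$$h_n=n^{-1/(2\alpha+d)},\qquad H_*=H\wedge n^{\alpha/(1+\alpha)},\qquad \psi_n=\Big(\frac{\ln n+\Psi_d(H_*)}n\Big)^{\alpha/(2\alpha+d)} .$$
The main theorem is the following lower bound.

**Theorem 1.** *Let $d>2$ and $\alpha,\lambda>0$. There are $C,c,n_0>0$ such that the following holds for all $n\ge n_0$ and $(\ln n)^{d/(d-2)}\le H\le\infty$.*

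*There are a compact $\mathcal X\subset(\mathbb R^D,\|\cdot\|_\infty)$ of diameter at most 1 and a $(C,d)$-regular $\mu$, such that $D\le H_*$, $\ln\mathcal N(1/n)\le H_*$, and every point of $\mathcal X$ is within $h_n$ of $S$. With $\mathcal Q=\mathcal X\setminus S$ and labels in $\{0,1\}$:*

*(a) There is an $f$, $(\lambda,\alpha)$-Hölder at every point of $\mathcal Q$, such that with probability at least $9/10$, at some $x\in\mathcal Q$ **every monotone average** is at least $f(x)+c\psi_n$.*

*(b) For **every radial estimator** $\hat f$ there is an $f$, $(\lambda,\alpha)$-Hölder at every point of $\mathcal Q$, such that $\max_{\mathcal Q}|\hat f-f|\ge c\psi_n$ with probability at least $2/5$.*

*(c) For **every estimator** $\hat f$ there is an $f$ such that, with probability at least $2/5$, $|\hat f(x)-f(x)|\ge c\psi_n$ at some $x\in\mathcal Q$ where $f$ is $(\lambda,\alpha)$-Hölder in mean.*

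*If $\alpha\le1$, the functions in (a) and (b) are $(\lambda,\alpha)$-Hölder on all of $\mathcal X$.*

The procedure of Section 3 matches all three bounds.

**Theorem 2.** *With probability at least $1-\delta$, the following holds simultaneously for all $x\in\mathcal X$, $h\in\mathcal H$ and $\lambda,\alpha,C,d$. Suppose that $k=n\mu(B(x,h))\ge1$, that $f$ is $(\lambda,\alpha)$-Hölder in mean at $x$ on $B(x,h)$, and that $\mu$ has dimension $(C,d)$ at $(x,h)$. Then*
$$|f_{n,\hat h}(x)-f(x)|\le3\lambda h^\alpha+C'\Big(\sqrt{\frac{\ell+\Psi_d(H\wedge k)}k}+\frac1{nh}\Big),$$
*where $C'$ depends only on $C,d$. If $\mu$ is merely $C$-doubling at $(x,h)$, the bound holds with $H$ in place of $\Psi_d(H\wedge k)$.*

**Corollary 1.** *Fix $C,d,r,\lambda,\alpha,\delta$. For large $n$, with probability at least $1-\delta$, the error $|f_{n,\hat h}(x)-f(x)|$ is $O(\psi_n)$ uniformly over all $x$ such that $\rho(x,S)\le h_n$, $\mu$ is $(C,d)$-regular on $B(x,r)$, and $f$ is $(\lambda,\alpha)$-Hölder in mean at $x$ on $B(x,r)$. The constants do not depend on $\mathcal X$ or $H$.*

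The term $\ln n$ is necessary for all estimators, by the classical sup-norm argument [7]. On a regular space, place bumps of height of order $h^\alpha$, flat near their centers, on about $h^{-d}$ separated balls. Then apply Fano's inequality with $nh^{2\alpha+d}$ a small multiple of $\ln n$. Such a space has entropy at most $2d\ln n$ for large $n$.

Hence, for $d\ne2$ and $H\ge2d\ln n$, the rate $\psi_n$ is the exact worst-case rate in the setting of Corollary 1. For $d=2$ our bounds leave the price between $\ln n$ and $\ln n+\ln^2H_*$.

In a $D$-dimensional normed space one can take $H=O(D\ln n)$. For $d>2$ the price is then at most of order $\ln n+(D\ln n)^{1-2/d}$, and Theorem 1 shows that the power of $D$ is optimal.

The spaces in Theorem 1 depend on $n$ and use the sup norm; we claim no such bound for Euclidean distance. The hard queries lie off the support. This is unavoidable, since a regular support has entropy $O(\ln n)$. They are nevertheless very close to it: when $H\ge n^{\alpha/(1+\alpha)}$ their distance to $S$ is $O(n^{-1/d})$, the spacing of the sample itself.

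The restriction to radial estimators in (b) cannot be dropped. As with prototype rules [12], it helps to recenter the average at a data point.

**Proposition 1.** *If "Hölder in mean" is strengthened to "Hölder" in Corollary 1, an estimator depending only on $\delta$ attains $O((\ln n/n)^{\alpha/(2\alpha+d)})$, whatever $H$ is.*

Thus, for $d>2$ and $H$ polynomial in $n$, kernel regression is polynomially suboptimal in the worst case under the Hölder condition. Under the condition in mean it is optimal.

The second part of Theorem 2 recovers the order of error stated in [1] at points where $\mu$ is homogeneous in the sense of that paper. It needs neither the global dimension bound nor the tightness assumption made there. Our change of kernel matters: [1] requires $K(1)>0$, and for such kernels its uniform guarantee can fail.

**Proposition 2.** *There is a fixed regression problem on a compact, fully supported, 1-regular space of diameter 2, with $f$ constant on every ball of radius less than 2, with the following property. For every kernel allowed in [1], with probability tending to 1, the procedure of [1] errs by at least $K(1)/(40K(0))$ at some point.*

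This contradicts Lemma 7 of [1], and its Theorem 1 when its Assumption 2 is read for the actual dimension $d=1$. The proof of that lemma treats a maximizing sequence of queries as fixed, although it depends on the labels.

The idea behind Theorem 1 is as follows. Cut a ball of radius $h$ into about $H_*$ cells, each holding about $m$ sample points, arranged in $J\approx H_*^{1/d}$ layers. A query is allowed to push any set of cells outward by one layer. Each cell carries noise of order $\sqrt m$, so the outer layer can shift the ball average by
$$\frac{J^{d-1}\sqrt m}{J^dm}\approx\sqrt{\frac{H_*^{1-2/d}}{nh^d}} .$$
The work lies in controlling all radii at once.

## 5 Analysis

### 5.1 Supporting Lemmas

We first build the space for Theorem 1. We choose $c_0$ small, then $\eta$ small, then an integer $j_0$ large, and finally take $n$ large. Put
$$J=\lfloor c_0H_*^{1/d}\rfloor,\qquad q=\big\lceil J(n/J^{d-2})^{1/(2\alpha+d)}\big\rceil,\qquad p=\lfloor q^{d-1}\rfloor,$$
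$$s=1/q,\qquad h=sJ,\qquad m=\frac n{pq},\qquad \epsilon=\frac\eta{J\sqrt m}.$$
Uniformly in $H$, we have $J\to\infty$ and $h\to0$. Up to factors depending only on $d,\alpha$,
$$h\asymp\Big(\frac{J^{d-2}}n\Big)^{\frac1{2\alpha+d}},\qquad m\asymp J^{-2}h^{-2\alpha}\asymp\Big(\frac{n^\alpha}{J^{d(1+\alpha)}}\Big)^{\frac2{2\alpha+d}},\qquad\epsilon\asymp\eta h^\alpha .$$
Also $s\le h_nJ^{-(2\alpha+2)/(2\alpha+d)}$. We can therefore arrange that
$$J^d\le H_*/4,\quad m\ge144,\quad 9\epsilon\le\min\{1,\lambda(h/8)^\alpha\},\quad 8j_0\le J<q,\quad sj_0\le h_n. \tag{1}$$
Since $H_*^{1-2/d}\ge\ln n$, we have $\epsilon\ge12c\psi_n$ for some $c>0$. If $H\ge n^{\alpha/(1+\alpha)}$, then $m=O(1)$ and $sj_0=O(n^{-1/d})$.

Let $\kappa=1/(d-1)$, and equip $[0,1]^2$ with the metric
$$\rho_0((u,v),(u',v'))=\max\{|u-u'|,|v-v'|^\kappa\}.$$
Let $\mu$ be uniform on the union $S$ of the *cells*
$$Q_{a,b}=\Big[\frac{a-1/2}q,\frac aq\Big]\times\Big[\frac{b-1/2}p,\frac bp\Big],\qquad 1\le a\le q,\quad 1\le b\le p .$$
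Each cell has mass $m/n$. The *layer* of $Q_{a,b}$, and of its points, is $j=\max\{a,\lceil b^\kappa\rceil\}\le q$.

The first $j$ layers contain $N_j=j\lfloor j^{d-1}\rfloor$ cells, so $j^d/2\le N_j\le j^d$ and $N_{2j}\ge2N_j$. Layer $j$ has at least $\lfloor j^{d-1}\rfloor$ cells. For $j\ge j_0$, fix $P_j=\lceil j^{d-1}/4\rceil$ disjoint ordered *pairs* of cells in it. Cells in layers $j_0,\dots,J$ are called *movable*. Set $\zeta(z)=s\max\{j_0,j(z)\}$.

**Lemma 1.** *The set $S$ embeds in a space $\mathcal X$ with the geometric properties listed in Theorem 1. The set $\mathcal Q$ has one point $x_A$ for each set $A$ of movable cells, and*
$$\rho(x_A,z)=\zeta(z)+s\,\mathbf 1\{\text{the cell of }z\text{ is in }A\}\qquad(z\in S). \tag{2}$$
*Extended by $\zeta(x_A)=0$, the function $\zeta$ is 1-Lipschitz.*

*Proof.* Let $z\in Q_{a,b}$ and $z'\in Q_{a',b'}$ lie in distinct cells, and put $t=\max\{|a-a'|,|b-b'|^\kappa\}\ge1$. Then $\rho_0(z,z')\ge st/2$ and $|j(z)-j(z')|\le t+1$. Hence
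$$s\big(|j(z)-j(z')|+1\big)\le6\rho_0(z,z'). \tag{3}$$

By Assouad's theorem [13], for $\kappa<1$ the space $([0,1],|\cdot|^\kappa)$ has a bi-Lipschitz embedding in a finite-dimensional normed space. So there is a map $\iota:[0,1]^2\to\mathbb R^{d'}$, depending only on $d$, with $\iota(0)=0$ and
$$c_d\,\rho_0(z,z')\le\|\iota(z)-\iota(z')\|_\infty\le\rho_0(z,z')/2 .$$
Since $p\ge q^{d-1}/2$, we have $\|\iota(z)\|_\infty\le sj(z)$ on $S$.

For movable $Q$, let $\phi_Q(z)=(sj(Q)-6\rho_0(z,Q))_+$. Define
$$z\mapsto\big(\iota(z),\ \zeta(z),\ (\phi_Q(z))_Q\big),\qquad x_A=\big(0,\ 0,\ (-s\mathbf 1\{Q\in A\})_Q\big).$$
If $z\in Q$, then $\phi_Q(z)=\zeta(z)$. If $z\notin Q$, then (3) gives $\phi_Q(z)+s\le sj(z)$. This proves (2), and so $\rho(x_A,S)=sj_0\le h_n$. The function $\zeta$ is a coordinate, and every coordinate varies by at most 1.

On $S$ we have $c_d\rho_0\le\rho\le6\rho_0$. Each of the two factors of $\mu$ gives mass between $w/2$ and $4w$ to an interval of half-length $w\le1$ centered in its support. Thus $\rho_0$-balls of radius $t\le1$ centered in $S$ have mass between $t^d/4$ and $16t^d$, and $\mu$ is regular.

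Finally, there are at most $H_*/4$ movable cells. Hence $D\le d'+1+H_*/4\le H_*$ and $\mathcal N(1/n)\le O(n^d)+2^{H_*/4}\le e^{H_*}$. ∎

By (2), a ball around $x_A$ of radius below $sj_0$ misses $S$. For $j\ge j_0$, a ball of radius in $[sj,s(j+1))$ meets $S$ in
$$B_j(A)=\text{the first $j$ layers, minus the cells of $A$ in layer $j$}.$$

**Lemma 2.** *Let $G:[0,\infty)\to[-1,1]$ be 9-Lipschitz and constant on $[0,1/8]$. Then $f=\frac12+\epsilon G(\zeta/h)$ is $(\lambda,\alpha)$-Hölder at each $x_A$, and everywhere if $\alpha\le1$.*

*Proof.* The function $f$ is constant on $B(x_A,h/8)$ and varies by at most $2\epsilon$. For $\alpha\le1$, its increments are at most $\epsilon\min\{2,9\rho/h\}\le9\epsilon(\rho/h)^\alpha$. Both claims follow from (1). ∎

Call an event *likely* if it fails with probability $O(j_0^{2-d})$, with a constant depending only on $d,\eta$. Because $d>2$, an intersection over $j\ge j_0$ of events failing with probability $O(j^{1-d})$ is likely.

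Independently mark each sample point with probability $1/2$. A pair is *good* if it holds at most $4m$ sample points and each of its cells holds at least $m/4$ marked points.

**Lemma 3.** *It is likely that every layer $j\ge j_0$ has at least $P_j/2$ good pairs.*

*Proof.* By Chebyshev's inequality and $m\ge144$, a given pair violates each of the two requirements with probability at most $1/8$. Multinomial counts are negatively associated [14]: functions of disjoint sets of counts, both increasing or both decreasing, have nonpositive covariance. So for each requirement, the number of violating pairs in layer $j$ has mean and variance at most $P_j/8$. It exceeds $P_j/4$ with probability at most $8/P_j$. ∎

### 5.2 Lower bounds

Let $\chi(t)=\min\{1,(2-2t)_+\}$.

**Proof of Theorem 1(a).** Take $f=\frac12+\epsilon(1-\chi(2\zeta/h))$, which satisfies Lemma 2. Then $f\ge\frac12$, with $f(x_A)=\frac12$, and $f=\frac12+\epsilon$ on layers above $J/2$.

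Let $T_j$ be the number of sample points in the first $j$ layers, and $Z_j$ the sum of their noises $Y_i-f(X_i)$. It is likely that, for all $j\ge j_0$,
$$\tfrac34mN_j\le T_j\le\tfrac54mN_j,\qquad|Z_j|\le\tfrac\eta{36}\sqrt m\,j^{d-1}. \tag{4}$$
The first statement is Chebyshev's inequality. For the second, $Z_j$ is a martingale in $j$ with $\mathbb EZ_j^2\le mj^d$. By the maximal inequality, the bound fails somewhere in $[t,2t]$ with probability $O(\eta^{-2}t^{2-d})$. Sum over $t=j_0,2j_0,4j_0,\dots$

Condition on the inputs and marks, and let $\xi(Q)$ be the noise sum in a cell $Q$ holding $N$ points. Then $\mathbb E\xi^2\ge N/8$ and $\mathbb E\xi^4\le3N^2$. Hölder's inequality gives
$$\mathbb E\xi_-=\tfrac12\mathbb E|\xi|\ge\tfrac12(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2},$$
which is at least a constant times $\sqrt N$.

Let $V_j$ be the sum of $\xi(Q)_-$ over the cells of good pairs in layer $j$. On the event of Lemma 3, its conditional mean is at least $2c_1\sqrt m\,j^{d-1}$ for an absolute $c_1>0$, and its conditional variance is at most $4mP_j$. Taking $\eta\le c_1$, it is therefore likely that $V_j\ge\eta\sqrt m\,j^{d-1}$ for all $j_0\le j\le J$.

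Let $A$ consist of the movable cells that lie in good pairs and have $\xi(Q)<0$. For $j\le J$, the label average on $B_j(A)$ exceeds $\frac12$ by at least
$$\frac{Z_j+V_j}{T_j}\ge\frac{7\eta}{9j\sqrt m}\ge\frac\epsilon{12}.$$
For $j>J$ no cell is removed. By (4), $T_{\lfloor J/2\rfloor}\le\frac56T_j$, so the excess is at least $\epsilon/6-|Z_j|/T_j\ge\epsilon/12$.

Every monotone average at $x_A$ is a convex combination of these ball averages. Taking $j_0$ large finishes the proof. ∎

**Proof of Theorem 1(b).** Let $g=\chi(4\zeta/h)-\theta\chi(\zeta/h)$, with $\theta$ chosen so that $\int g\,d\mu=0$. Then $0\le\theta\le N_{\lfloor J/4\rfloor}/N_{\lfloor J/2\rfloor}\le\frac12$, and $g$ vanishes from layer $J$ on. The functions $f_0=\frac12$ and $f_1=\frac12+\epsilon g$ satisfy Lemma 2, and differ by at least $\epsilon/2$ at every $x_A$.

We will couple labels $Y^0,Y^1$ from the two models on the same inputs. Write $\Delta(U)=\sum_{X_i\in U}(Y_i^1-Y_i^0)$. The goal is that, with probability at least $9/10$, some $A$ satisfies
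$$\Delta(B_j(A))=0\quad\text{for all }j\ge j_0. \tag{5}$$

We use one fact about the simple random walk $(R_t)$. It fails to visit an integer $v$ within $N$ steps with probability at most $|v|/\sqrt N$. Indeed, for $v>0$ the reflection principle gives this probability as $\mathbb P(-v\le R_N<v)$. That interval contains $v$ values of the right parity, each of probability at most $N^{-1/2}$.

*Unmarked points.* With independent uniform variables $U_i$ on $[0,1]$, set
$$Y_i^0=\mathbf 1\{U_i\le\tfrac12\},\qquad Y_i^1=\mathbf 1\{U_i\le\tfrac12+2\epsilon g(X_i)\}.$$
Let $e(Q)$ be the contribution of unmarked points to $\Delta(Q)$, and let $F_j$ be the sum of $e(Q)$ over the first $j$ layers. Then
$$\mathbb E|e(Q)|\le\epsilon m,\qquad|\mathbb EF_j|\le\epsilon mj^d,\qquad\operatorname{Var}F_j\le\epsilon mj^d,\qquad\mathbb EF_J=0 .$$

Put $\gamma=\lfloor\sqrt m/12\rfloor\ge\sqrt m/24$. Call a pair $(Q,Q')$ *usable* if it is good and $|e(Q)|\le\gamma$. Except with probability $O(\eta)+O(j_0^{2-d})$, for all $j_0\le j\le J$,
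$$\text{layer $j$ has at least $P_j/4$ usable pairs, and }\ |F_j|\le\gamma P_j/16. \tag{6}$$

For the first claim, $\mathbb P(|e(Q)|>\gamma)\le24\eta/J$. By Markov's inequality, more than $P_j/4$ pairs are lost in this way with probability at most $96\eta/J$. Sum over $j$ and use Lemma 3.

For the second, $\gamma P_j/16\ge\sqrt m\,j^{d-1}/1536$, while $|\mathbb EF_j|\le\eta\sqrt m\,j^{d-1}$. For small $\eta$, Chebyshev's inequality gives failure probability $O(\epsilon)$ per layer, and $J\epsilon\le\eta$.

*Marked points.* Their labels $Y_i^0$ are fresh fair coins. We obtain $Y^1$ by swapping the labels of two points, flipping a label, or leaving a label unchanged. Each point is treated once, and each decision is made before the coins involved are revealed.

Hence, given the inputs, marks and unmarked labels, the marked $Y_i^1$ are also independent fair coins. Averaging over the marks shows that $(\mathbf X,Y^0)$ and $(\mathbf X,Y^1)$ are i.i.d. samples from $f_0$ and $f_1$.

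*Layers $j_0,\dots,J$.* In layer $j$, start with the remainder $r=F_j$. While $r\ne0$ and usable pairs remain, take the next one, $(Q,Q')$, and proceed as follows.

1. Set $t=\operatorname{sign}(r)\min\{|r|,\gamma\}$, and match $\lceil m/4\rceil$ marked points of $Q$ with marked points of $Q'$.
2. Swap matched labels one couple at a time, until $\Delta(Q)=t$ or the couples run out.
3. If $\Delta(Q)=t$, put $Q$ in $A$ and replace $r$ by $r-t$.

The quantity $\Delta(Q)$ starts at $e(Q)$, within $2\gamma$ of $t$. Each swap adds half the sum of two independent signs. The trial thus succeeds if a simple random walk visits a given even level, of size at most $4\gamma$, within $2\lceil m/4\rceil$ steps. Its conditional failure probability is at most $4\gamma/\sqrt{m/2}<\frac12$.

Under (6), at least $P_j/4$ trials are available, and $\lceil P_j/16\rceil$ successes suffice. So $r$ reaches zero except with probability $O(1/P_j)$.

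Swaps stay within a layer, so the first $j$ layers have total discrepancy $F_j$. When $r$ reaches zero, the cells of $A$ in layer $j$ also have total discrepancy $F_j$. This gives (5) for $j\le J$.

*Layer $J+1$.* Flip marked labels one at a time until this layer has discrepancy $-F_J$, or the labels run out. On the event of Lemma 3, the layer has at least $mJ^{d-1}/16$ marked points. The additional failure probability is therefore at most
$$\frac{4\,\mathbb E|F_J|}{\sqrt{mJ^{d-1}}}\le4\sqrt{\epsilon J}\le4\sqrt\eta .$$
All remaining marked labels are unchanged. On success, (5) holds for $j>J$ too.

For small $\eta$ and large $j_0$, we have obtained (5) with probability at least $9/10$. On that event, every sphere around $x_A$ holds the same number of ones in both samples. A radial estimator then returns the same value for both, and errs by at least $\epsilon/4$ for one of them. Hence, for $f_0$ or for $f_1$, its maximal error on $\mathcal Q$ is at least $\epsilon/4$ with probability at least $9/20$. ∎

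**Proof of Theorem 1(c).** For $j_0\le j\le J$, put
$$t_j=\lceil P_j/8\rceil,\qquad\beta_j=\epsilon\,\frac{N_j-t_j}{t_j}\le32\epsilon j\le\frac{32\eta}{\sqrt m}.$$
Give each movable pair $\pi=(Q,Q')$ a sign $\omega_\pi$. If $\pi$ is in layer $j$, set $f_\omega=\frac12+\omega_\pi\beta_j$ on $Q$ and $f_\omega=\frac12-\omega_\pi\beta_j$ on $Q'$. Set $f_\omega=\frac12$ elsewhere on $S$. Define $f_\omega(x_A)$ as the $\mu$-average of $f_\omega$ on $B_{j_0}(A)$.

Draw $\omega$ uniformly and draw the sample from $f_\omega$. Then draw $\omega'$ from the posterior, independently of $\omega$ given the sample. The two sign vectors have the same joint law with the sample.

Given $\mathbf X$, the events $\{\omega_\pi\ne\omega'_\pi\}$ are independent. Let $\nu_\pm$ be the two laws of the labels in a good pair. By Cauchy–Schwarz, for small $\eta$,
$$\mathbb P(\omega_\pi\ne\omega'_\pi\mid\mathbf X)=\sum_y\frac{\nu_+(y)\nu_-(y)}{\nu_+(y)+\nu_-(y)}\ge\frac12\Big(\sum_y\sqrt{\nu_+(y)\nu_-(y)}\Big)^2\ge\frac12(1-4\beta_j^2)^{4m}\ge\frac38 .$$
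By Lemma 3 and Chebyshev's inequality, it is likely that the signs differ on at least $t_j$ pairs in each layer $j_0\le j\le J$.

On this event, choose $t_j$ such pairs in each layer. From each, put in $A$ the cell where $f_\omega=\frac12-\beta_j$. Complete layers have average $\frac12$. So for every $j\le J$, the average of $f_\omega$ on $B_j(A)$ is
$$\frac12+\frac{t_j\beta_j}{N_j-t_j}=\frac12+\epsilon,$$
and that of $f_{\omega'}$ is $\frac12-\epsilon$. These are also the values of the two functions at $x_A$.

All larger balls have radius above $h$ and average $\frac12$. Since $\epsilon\le\lambda h^\alpha$, both functions are $(\lambda,\alpha)$-Hölder in mean at $x_A$. Any estimate errs there by at least $\epsilon$ for one of them.

By the symmetry between $\omega$ and $\omega'$, the failure probability averaged over $\omega$ is at least $9/20$ for large $j_0$. Some fixed $\omega$ attains this. ∎

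### 5.3 Bound on the variance

We return to a general space and a general bandwidth $h$. Let $g_x=K(\rho(x,\cdot)/h)$ and
$$\bar f_h(x)=\int fg_x\,d\mu\Big/\int g_x\,d\mu .$$
This is well defined for admissible $h$, since almost surely all sample points lie in $S$.

**Lemma 4 (Variance bound).** *With probability at least $1-8\delta/11$, for all $x$ and all admissible $h$, $|f_{n,h}(x)-\bar f_h(x)|\le\sigma_h$.*

*Proof.* Fix an index $a$ and $h\in\mathcal H$. Condition on $X_a$ and on $I=\{i\ne a:X_i\in B(X_a,2h)\}$. The pairs indexed by $I$ are i.i.d. from the law $P'$ of $(X,Y)$ given $X\in B(X_a,2h)$. For $x\in B(X_a,h/2)$, the function $g_x$ vanishes outside this ball, so $P'(Yg_x)=\bar f_h(x)P'g_x$.

We claim that, for any $y_i\in[0,1]$ and independent random signs $\varepsilon_i$,
$$\mathbb E_\varepsilon\sup_x\sum_{i\in I}\varepsilon_iy_ig_x(X_i)\le R:=\frac{k_h}{nh}+2\sqrt{k_h}\,\Gamma_h. \tag{7}$$
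Replacing $x$ by a point of a $1/n$-cover costs at most $k_h/(nh)$. This leaves at most $e^H$ functions $g$, each $1/h$-Lipschitz with values in $[0,1]$.

Fix $L$. Map each sample point of the ball to a nearest point $\pi_L$ of the level-$L$ subset from Section 3. Map that point to a nearest point $\pi_{L-1}$ of the level-$(L-1)$ subset, and so on. Put $g_l=g\circ\pi_l$ for $l\ge1$, and $g_0=0$.

The difference $g_l-g_{l-1}$ is at most $2^{1-l}$ in size, and is constant on each of the at most $M_{h,l}$ fibers of $\pi_l$. By Cauchy–Schwarz, it contributes at most $2^{1-l}\sqrt{k_hM_{h,l}}$ to (7).

The remainder $g-g_L$ is at most $2^{-L}$ in size. By the trivial bound and the sub-Gaussian maximal inequality, it contributes at most $2^{-L}\min\{k_h,\sqrt{2k_hH}\}$. Minimizing over $L$ proves (7).

Now use the standard Rademacher bound [15, Theorem 3.3]. For a $[0,1]$-valued class and $N$ i.i.d. points, with probability at least $1-2e^{-\ell}$, every one-sided deviation of a sum from its mean is at most twice the unnormalized empirical Rademacher average plus $3\sqrt{N\ell/2}$.

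Apply it in both directions to the classes $\{g_x\}$ and $\{Yg_x\}$, and add back the point $X_a$. With probability at least $1-8e^{-\ell}$, for all $x\in B(X_a,h/2)$,
$$W_h(x)\,|f_{n,h}(x)-\bar f_h(x)|\le4R+3\sqrt{2k_h\ell}+1\le W_h(x)\,\sigma_h .$$
A union bound over $a$ and $h$ concludes. ∎

**Lemma 5.** *With probability at least $1-3\delta/11$, the following holds for all $x$, $h\in\mathcal H$ and $C$. If $\mu$ is $C$-doubling at $(x,h)$ and $k=n\mu(B(x,h))\ge4C\ell$, then $h$ is admissible, $W_h(x)\ge k/(8C)$, and $k_h\le3Ck$.*

*Proof.* For each $h$, choose a maximal set with pairwise distances above $h/8$ among the points $z$ with $\mu(B(z,h/16))\ge\ell/n$. The balls of radius $h/16$ around its points are disjoint, so there are at most $n$ of them. Each misses the sample with probability at most $e^{-\ell}$.

A binomial variable with mean $v$ lies in $[v/2-\ell,\,2v+\ell]$ except with probability $2e^{-\ell}$. Given $X_a$, apply the lower bound to the number of other points in $B(X_a,h/4)$, and the upper bound to $B(X_a,2h)$. Over all $a$ and $h$, the total failure probability so far is at most $3n|\mathcal H|e^{-\ell}$.

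Under the hypotheses, $v_0=n\mu(B(x,h/16))\ge k/C\ge4\ell$. So $x$ is within $h/8$ of the maximal set, and $\rho(x,X_a)\le3h/16$. Thus $h$ is admissible, and
$$B(x,h/16)\subset B(X_a,h/4)\subset B(x,h/2),\qquad B(X_a,2h)\subset B(x,3h).$$
It follows that $W_h(x)\ge\frac12(v_0/2-\ell)\ge v_0/8$ and $k_h\le1+\ell+2Cv_0\le3Ck$. ∎

### 5.4 Adaptivity

**Lemma 6.** *Let $h$ be admissible and $b\ge0$. If $|f_{n,h'}(x)-f(x)|\le b+\sigma_{h'}$ for all admissible $h'\le h$, then $|f_{n,\hat h}(x)-f(x)|\le3(b+\sigma_h)$.*

*Proof.* We have $\Lambda(h)\le2b$, so $\Lambda(\hat h)+\sigma_{\hat h}\le2b+\sigma_h$. If $\hat h\le h$, the error is at most $b+\sigma_{\hat h}\le3b+\sigma_h$. Otherwise,
$$|f_{n,\hat h}(x)-f_{n,h}(x)|\le\Lambda(\hat h)+\sigma_{\hat h}+\sigma_h\le2b+2\sigma_h,$$
and we add the error at $h$. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 4 and 5. If $k<4C\ell$, the bound exceeds 1 for a suitable $C'$, so assume otherwise.

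Since $K(\rho/h')=\int_0^1\mathbf 1\{\rho\le uh'\}\,du$, the number $\bar f_{h'}(x)$ is a mixture of averages over balls of radius at most $h'$. For $h'\le h$ it is therefore within $\lambda h^\alpha$ of $f(x)$. Lemmas 4–6 bound the error by $3\lambda h^\alpha+3\sigma_h$, with
$$\sigma_h=O\Big(\frac{\Gamma_h+\sqrt\ell}{\sqrt k}+\frac1{nh}\Big).$$
The choice $L=0$ gives $\Gamma_h^2\le H$, which proves the second claim.

Under the dimension condition, $M_{h,l}\le C2^{ld}$. Put $T=H\wedge k_h$ and $L=\lfloor(\log_2T)/d\rfloor$. Then
$$\Gamma_h\le\sqrt C\sum_{l=1}^L2^{l(d/2-1)}+2T^{1/2-1/d}=O\big(\sqrt{\Psi_d(T)}\big).$$
Since $k_h\le3Ck$, we have $\Psi_d(T)=O(\Psi_d(H\wedge k))$. ∎

**Proof of Corollary 1.** Choose $h\in\mathcal H$ within a factor 2 of $\psi_n^{1/\alpha}$. For large $n$ we have $32h_n<h\le r/4$, so there is $z\in S$ with $\rho(x,z)\le h/32$. Then $B(z,h/32)\subset B(x,h/16)$ and $B(x,7h/2)\subset B(z,4h)$. Comparing masses of disjoint balls shows that $\mu$ has dimension $(128^dC^2,d)$ at $(x,h)$, and that $k\asymp nh^d$.

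Next, $\Psi_d(H\wedge k)=O(\Psi_d(H_*))$. This is immediate if $H=H_*$. Otherwise, it follows from $k\le n$ when $d\le2$, and from $k\asymp n^{\alpha/(1+\alpha)}$ when $d>2$. Finally, $1/(nh)\le1/(nh_n)\le h_n^\alpha$ because $d\ge1$. Every term in Theorem 2 is thus $O(\psi_n)$. ∎

**Proof of Proposition 1.** In the selection rule, replace $f_{n,h}(x)$ by the label average on $B(X_a,2h)$, and $\sigma_h$ by $\sqrt{\ell/k_h}$. There are only $n|\mathcal H|$ such averages. Given $\mathbf X$, Hoeffding's inequality puts each within $\sigma_h$ of its mean, except with probability $2e^{-2\ell}$.

For admissible $h\le r/3$, the ball lies in $B(x,3h)$, so the bias is at most $\lambda(3h)^\alpha$. Take $h\asymp(\ln n/n)^{1/(2\alpha+d)}$. As in the preceding proof, Lemma 5 applies and shows that $k_h\ge W_h(x)$ is at least of order $nh^d$. Lemma 6 applies unchanged and gives the claim. ∎

### 5.5 Kernels with a jump

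**Proof of Proposition 2.** Here $K$ is nonincreasing, $K(1)>0$, and $K$ vanishes beyond 1.

On $\Omega=\{0,1\}^{\mathbb N}$, let $\rho_0(x,y)=2^{-k}$, where $k$ is the length of the common prefix. Let $V_i$ be the set of sequences with exactly $i$ initial zeros. List the sets depending on finitely many coordinates as $U_1,U_2,\dots$, each infinitely often, so that $U_i$ depends only on the first $i$ coordinates. For $x\in V_i$ and $y\in V_k$ with $k<i<\infty$, set
$$e(x,y)=e(y,x)=2^{-i}\mathbf 1\{y\in U_i\}.$$
Set $e=0$ otherwise, and let $\rho=\rho_0+e$.

We have $|e(x,y)-e(x',y)|\le\rho_0(x,x')$. Indeed, if $x,x'$ lie in different sets $V_i$, both values belong to $[0,\rho_0(x,x')]$. If they lie in the same one, the values differ only when $y\in V_l$ and $U_l$ separates $x$ from $x'$. In that case $\rho_0(x,x')>2^{-l}$.

Since $\rho_0$ is an ultrametric, in checking $\rho(x,y)\le\rho(x,x')+\rho(x',y)$ we may assume by symmetry that $\rho_0(x',y)\ge\rho_0(x,y)$. The preceding bound then gives the inequality. So $\rho$ is a metric, and $\rho_0\le\rho\le\frac32\rho_0$.

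Add a second copy $\Omega'$ at distance 2 from $\Omega$. Give each copy half the coin-tossing measure, which makes the space 1-regular. Labels are fair coins on $\Omega$ and equal to 1 on $\Omega'$.

Almost surely, there is an $i$ such that the sample points in $\Omega$ all lie in sets $V_k$ with $k<i$, and $U_i$ contains exactly those labeled 0. Take $x\in V_i$. Within each $V_k$, the points labeled 1 are at distance $2^{-k}$ from $x$, and those labeled 0 are strictly farther.

Let $n_k^1,n_k^0$ be their numbers. At bandwidth $h=2^{-k}$,
$$\sum_tK(\rho(x,X_t)/h)(2Y_t-1)\ge K(1)\,n_k^1-K(0)\sum_{l>k}|n_l^1-n_l^0| .$$
We have $\mathbb En_k^1=nh/8$, and the last sum has mean $O(\sqrt{nh})$. So except with probability $O((nh)^{-1/2})$, the right side is at least $K(1)nh/20$, and $\bigcup_{l\ge k}V_l$ holds at most $nh$ points. The kernel estimate then exceeds $f(x)=\frac12$ by at least $K(1)/(40K(0))$. The same argument applies at $h=2$, with $\Omega'$ supplying the ones on the boundary.

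These failure probabilities sum to $o(1)$ over dyadic $h\ge\sqrt{\ln n}/n$. With probability tending to 1, smaller balls around $x$ contain $o(\ln n)$ points. The procedure of [1] uses only dyadic bandwidths whose balls contain at least a constant times $\ln n$ points. Every bandwidth it can select therefore has the stated error. ∎
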